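# Differentially Private Low-Rank Approximation with One and Two Rounds of Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private streaming algorithms for rank-$k$ approximation often see their $n\times d$ input only through its products with $r$ random vectors chosen in advance. We ask what this restriction costs in accuracy. Let $L=\min\{n,\ln(1/\delta)\}$. We show that it multiplies the optimal additive error under $(\varepsilon,\delta)$-differential privacy by $\Theta(\sqrt{1+\min\{L,d\}/r})$, except in a narrow range of $r$ where our bounds differ by the square root of a logarithm. A second round of products removes the loss. For square matrices and $\delta=0$, optimal error therefore needs $\Omega(n/\log n)$ products in one round, but only $O(k)$ in two.

The two-round mechanism rests on a dimension-free stability theorem for the Nyström sketch, which reuses its Gaussian matrix. After one random $r\times r$ multiplication, this sketch can be fed to any mechanism that is private for nuclear-norm neighbours, and the result is private for the original matrix. When columns are streamed, both rounds fit in a single pass.

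## 1 Introduction

Many small-space algorithms for an $n\times d$ matrix $A$ begin by multiplying it with a few random vectors. The products are cheap to store and update, and $O(k)$ of them locate a near-optimal rank-$k$ subspace. Without privacy, little is lost by choosing all the vectors before seeing the data.

**Motivation of this work.** Upadhyay [U14] proposed drawing privacy from the randomness of such a sketch. His mechanism pads $A$ with a multiple of the identity and multiplies it by a secret Gaussian matrix. It then reuses that matrix to avoid a second look at $A$. He remarks that his bounds say nothing at $\delta=0$.

This suggests a question that, to our knowledge, has not been asked. *Does a private mechanism lose accuracy merely by giving up the second look?* We show that it does once $\ln(1/\delta)$ is much larger than the width of the sketch, and we determine the loss.

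**Privacy model used in this paper.** As in [U14], two matrices are *neighbouring* if their difference has rank at most one and norm at most one.

**Definition 1.1.** A mechanism $\mathfrak M$ is $(\varepsilon,\delta)$-*private* if $\Pr[\mathfrak M(A)\in\mathcal S]\le e^{\varepsilon}\Pr[\mathfrak M(A')\in\mathcal S]+\delta$ for all neighbouring $A,A'$ and all events $\mathcal S$. It is *nuclear private* if this holds whenever the nuclear norm $\|A-A'\|_*$ is at most one.

Nuclear privacy is the stronger requirement. Our lower bounds assume only the weaker one.

### 1.1 Problem Statements and our Results

Write $A_k$ for a best rank-$k$ approximation of $A$, and $\Delta(A)=\|A-A_k\|_F$.

**Problem 1** ($(\alpha,\tau)$-LRA). Output an orthogonal projector $P$ of rank $k$ such that $\|A-PA\|_F\le(1+\alpha)\Delta(A)+\tau$ with probability at least $3/4$.

In a *round of width $r$*, a mechanism chooses $\Omega\in\mathbb R^{d\times r}$ and $\Omega'\in\mathbb R^{n\times r}$ and receives $A\Omega$ and $A^{\mathsf T}\Omega'$. Its choices may depend on secret coins and on earlier rounds. It has no other access to $A$, and its computation is unrestricted. The mechanism of [U14] uses one round of width $O(k)$. Put

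$$L=\min\{n,\ln(1/\delta)\},\qquad \tau_0=\frac{\sqrt{nkL}}{\varepsilon},\qquad \tau_1=\tau_0\sqrt{1+\frac{\min\{L,d\}}{r}} .$$

Every private mechanism has $\tau=\Omega(\tau_0)$, even with full access to $A$.

> **Theorem (Informal).** The best additive error with one round of width $r$ is $\Theta(\tau_1)$. With two rounds of width $O(k/\alpha^2)$ it is $\Theta(\tau_0)$. The two-round mechanism runs in one pass over the columns and stores $O(nk/\alpha^2)$ numbers.

Theorems 4.1 and 4.2 give the precise statements. The main tool for two rounds is Theorem 3.1(ii).

> **Theorem (Informal).** Any nuclear private mechanism on $n\times r$ matrices remains private, up to absolute constants, when it is run on a randomized Nyström sketch of $A$.

| Method | Access to $A$ | $\delta$ | Additive error |
|---|---|---|---|
| Upadhyay [U18] | linear sketches | $n^{-O(1)}$ | $\tilde O(\sqrt{nk}/\varepsilon)$ |
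| Nuclear-norm noise [DNM26], then SVD | whole matrix | $0$ | $O(n\sqrt k/\varepsilon)$ |
| This paper | one round, $k\lesssim r\lesssim n/\log n$ | $0$ | $\Theta(n^{3/2}\sqrt{k/r}/\varepsilon)$ |
| This paper | two rounds, $r=O(k)$ | $0$ | $\Theta(n\sqrt k/\varepsilon)$ |

*Table 1: Square matrices and constant $\alpha$. The last two rows hold for every $d\ge n$.*

**Comparison and tightness.** The baseline $\tau_0$ is the rate one expects from [HT10, SU16]. The new results are the factor $\tau_1/\tau_0$ and its removal by a second round.

For $\alpha\le1$, the one-round bounds match up to constants unless $r<L<Cr\ln(3r/k)$. In that range we leave a gap of $O(\sqrt{\ln(3r/k)})$, which is constant when $r=O(k)$. The lower bound concerns matrix-vector products, and does not apply to arbitrary linear measurements of the entries. Our algorithms use exact real arithmetic.

### 1.2 Our Techniques

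**The lower bound.** With probability roughly $e^{-r\lambda^{-2}}$, a sketch of width $r$ makes a weak signal look $1/\lambda$ times stronger. An accurate mechanism must then report the signal. Privacy forbids reporting a weak signal even with probability $e^{-cL}$. Comparing the two probabilities suggests the factor $\sqrt{L/r}$, and we prove it by a change of measure.

**One round.** For $\delta=0$ we multiply the padded Gaussian sketch by the inverse square root of a Wishart matrix. The output density becomes a ratio of determinants whose logarithm is Lipschitz in $A$.

**Two rounds.** A second round gives $\hat AQ$, where $\hat A$ is the padded matrix and $Q$ has orthonormal columns. This sketch never amplifies a signal. However, $Q$ depends on the data and is not computed privately. We differentiate the probability of an output event and integrate by parts in the Gaussian matrix. This gives an equation between two positive semidefinite matrices, and positivity alone bounds the gradient.

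**Related works.** Privacy of Gaussian projections was discovered by Blocki et al. [BBDS12] and sharpened in [S19, L+25], in each case with $\delta>0$. Hardt and Roth [HR12] add noise to both steps of the algorithm of Halko, Martinsson and Tropp [HMT11]. Pure privacy with full access to the matrix is studied in [KT13, DNM26]. Das and Dasgupta [DD25] bound the noise that must be added to public sketches for regression. Conflicts between privacy and sublinear space or time are known for other problems [DSWZ23, BFGM25].

Hu et al. [HDSS26] showed that the noise-free map $A\mapsto\Omega^{\mathsf T}\Omega A$, which is $\mathsf{PSG}_2$ of [U14], is not private for matrix inputs. We use no theorem of [U14].

## 2 Notations and Basic Preliminaries

Throughout, $0<\varepsilon<1$, $0\le\delta\le\varepsilon^2$ and $k\le\min\{d,n/100\}$. We assume that $L$ exceeds a large absolute constant. The letters $c,C$ denote positive absolute constants.

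We write $\mathbb I$ for the identity, $P^\perp=\mathbb I-P$, $|x|$ for the Euclidean norm, and $\|\cdot\|_2$ for the spectral norm. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. Lipschitz constants of functions of a matrix refer to the nuclear norm. By duality, a smooth function is $\ell$-Lipschitz exactly when its gradient has spectral norm at most $\ell$.

**Probability.** We use the following standard facts.

**Lemma 2.1.** Let $\Omega$ be a $p\times q$ Gaussian matrix.

(a) [DS01] If $p\ge q$, all singular values of $\Omega$ lie in $\sqrt p\pm(\sqrt q+s)$ with probability at least $1-2e^{-s^2/2}$. A single column has norm at most $\sqrt p+s$ with probability at least $1-e^{-s^2/2}$.

(b) [HMT11, §10] $\mathbb E\|R\Omega B\|_2\le\|R\|_2\|B\|_F+\|R\|_F\|B\|_2$ for fixed $R,B$. If $p\ge q+2$, then $\mathbb E\|\Omega^\dagger\|_F^2=q/(p-q-1)$.

(c) If $p\ge q$, then $S=\Omega^{\mathsf T}\Omega$ has the Wishart density, proportional to $\det(S)^{(p-q-1)/2}e^{-\operatorname{tr}S/2}$.

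**Lemma 2.2** [BLM13, Theorem 6.10]. If $f$ is convex and $1$-Lipschitz in the Euclidean norm and $\sigma$ is a uniform sign vector, then $\Pr[f(\sigma)>\mathbb Ef+s]\le e^{-s^2/8}$.

**Differential privacy** [DR14]. Post-processing preserves privacy. Gaussian noise of standard deviation $2\sqrt{\ln(1.25/\delta)}/\varepsilon$ gives $(\varepsilon,\delta)$-privacy against changes of Frobenius norm at most one. If $A$ and $A'$ are joined by $m$ neighbouring steps, then

$$\Pr[\mathfrak M(A)\in\mathcal S]\le e^{m\varepsilon}\big(\Pr[\mathfrak M(A')\in\mathcal S]+\delta/\varepsilon\big).\tag{1}$$

**Linear algebra.** The next lemma adapts projection-cost preservation [CEMMP15] to weighted and noisy sketches.

**Lemma 2.3.** Let $0<\alpha\le1$ and $r\ge Ck/\alpha^2$. Fix $X\in\mathbb R^{n\times m}$ and $B\in\mathbb R^{r\times r}$ with $\|B\|_F=1$ and $\|B\|_2\le7/\sqrt r$. Let $\Omega$ be $m\times r$ Gaussian. With probability at least $0.99$, for every $N$, the projector $P$ onto the top $k$ left singular vectors of $X\Omega B+N$ satisfies

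$$\|P^\perp X\|_F\le(1+\alpha/3)\Delta(X)+4\sqrt k\,\|N\|_2 .$$

*Proof.* Put $X'=X\Omega B$, $E=\Omega BB^{\mathsf T}\Omega^{\mathsf T}-\mathbb I$ and $R=X-X_k$. Let $V$ be an orthonormal basis of the row space of $X_k$. For any rank-$k$ projector $P$, the number $x=\|P^\perp X\|_F$ bounds both $\|P^\perp X_k\|_F$ and $\|R\|_F$. Expanding $X=X_k+R$ gives

$$\big|\|P^\perp X'\|_F^2-x^2\big|\le x^2\|V^{\mathsf T}EV\|_2+2x\|V^{\mathsf T}ER^{\mathsf T}\|_F+|\operatorname{tr}RER^{\mathsf T}|+\sqrt k\,\|RER^{\mathsf T}\|_F .$$

In distribution, $E=\sum_i b_i(\omega_i\omega_i^{\mathsf T}-\mathbb I)$ with independent Gaussian vectors $\omega_i$, where $\sum b_i=1$ and $0\le b_i\le49/r$. Bernstein's inequality on a $1/4$-net gives $\|V^{\mathsf T}EV\|_2=O(\sqrt{k/r})$ with probability $0.999$. Also $\mathbb E\langle E,M\rangle^2\le98\|M\|_F^2/r$ for fixed $M$. Hence Markov's inequality makes each of the other three terms $O(\sqrt{k/r})x^2$ with probability $0.999$. These events do not depend on $P$. On them, $\|P^\perp X'\|_F\in(1\pm\alpha/8)\|P^\perp X\|_F$ for all $P$.

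Now let $Y=X'+N$ and $e=\|X'-Y_k\|_F$. Expanding $\|Y-Y_k\|_F^2\le\|Y-X'_k\|_F^2$ gives

$$e^2-\Delta(X')^2\le2\langle N,Y_k-X'_k\rangle\le2\sqrt{2k}\,\|N\|_2\,(e+\Delta(X')).$$

So the projector in the statement has $\|P^\perp X'\|_F\le e\le\Delta(X')+2\sqrt{2k}\|N\|_2$. Apply the first part to both sides. ∎

## 3 Differentially Private Sketch Generation

> **Figure 1: Two sketches.** Given $A$, a width $r\le n$ and a number $w>0$, put $\hat A=(A\ \ w\mathbb I_n)$ and $\Sigma=\hat A\hat A^{\mathsf T}$. All random matrices are independent and secret.
>
> $\mathsf{LIN}$ (one round). Draw Gaussian matrices $\Omega\in\mathbb R^{(d+n)\times r}$ and $G\in\mathbb R^{4n\times r}$, and set $S=G^{\mathsf T}G$. Return $\hat A\Omega S^{-1/2}$.
>
> $\mathsf{NYS}$ (two rounds). Draw a Gaussian matrix $\Omega\in\mathbb R^{n\times r}$. Draw $D\in\mathbb R^{r\times r}$ with independent $\mathcal N(0,1/r)$ entries, conditioned on $\|D\|_2\le3$. Set $X=\Sigma\Omega(\Omega^{\mathsf T}\Sigma\Omega)^{-1/2}$ and return $XD$.

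**Theorem 3.1.**

(i) If $w\ge10n/\varepsilon$, then $\mathsf{LIN}$ is $(\varepsilon,0)$-nuclear private.

(ii) Let $\mathfrak M$ be $(\varepsilon_0,\delta_0)$-nuclear private on $n\times r$ matrices, with $\varepsilon_0\le1/255$. If $w\ge r/\varepsilon_0$, then $A\mapsto\mathfrak M(\mathsf{NYS}(A))$ is $(255\varepsilon_0,510\delta_0)$-nuclear private.

Part (i) is short and uses the classical matrix-variate $t$ distribution [D67]. Scalar $t$ noise appears in private estimation in [BS19]. Part (ii), in which neither $n$ nor $d$ enters the padding, takes the rest of the section.

*Proof of (i).* Let $\Omega_0$ be $n\times r$ Gaussian. Given $S$, the matrix $\Omega_0S^{-1/2}$ has density proportional to $\det(S)^{n/2}e^{-\operatorname{tr}(z^{\mathsf T}zS)/2}$. Integrating against Lemma 2.1(c) shows that its density is proportional to

$$\det(\mathbb I_r+z^{\mathsf T}z)^{-5n/2}=\det(\mathbb I_n+zz^{\mathsf T})^{-5n/2}.\tag{2}$$

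For $W\succeq w^2\mathbb I$, let $\psi_W(A)=\frac12\ln\det(W+AA^{\mathsf T})$. Its gradient is the product of $(W+AA^{\mathsf T})^{-1/2}$ and $(W+AA^{\mathsf T})^{-1/2}A$. These have norms at most $1/w$ and $1$, so $\psi_W$ is $(1/w)$-Lipschitz.

The output of $\mathsf{LIN}$ is distributed as $\Sigma^{1/2}\Omega_0S^{-1/2}$. By (2), its log-density at $y$ is a constant plus

$$(5n-r)\,\psi_{w^2\mathbb I}(A)-5n\,\psi_{w^2\mathbb I+yy^{\mathsf T}}(A).$$

This is $(10n/w)$-Lipschitz in $A$. ∎

The same computation supplies the additive noise that we need later.

**Lemma 3.2.** For $0<\varepsilon'<1$ and $0\le\delta'<1$ there is a random $n\times r$ matrix $Z=Z(\varepsilon',\delta')$ such that $X\mapsto X+Z$ is $(\varepsilon',\delta')$-nuclear private. With probability at least $0.99$ it satisfies $\|Z\|_2=O(\sqrt{n\min\{n,\ln(2/\delta')\}}/\varepsilon')$.

*Proof.* If $\ln(2/\delta')\le n$, use Gaussian noise. Otherwise take $Z=\lambda\Omega_0S^{-1/2}$ with $\lambda=5n/\varepsilon'$. Its log-density is $-5n\,\psi_{\lambda^2\mathbb I}$ plus a constant, which is $\varepsilon'$-Lipschitz. Lemma 2.1(a) bounds the norm in both cases. ∎

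For part (ii) we need a matrix inequality.

**Lemma 3.3.** Let $T\succ0$ and $M,N\succeq0$ satisfy $T^{-1}MT+N=TB$. Then $\|T^{-1}M\|_2\le50\|B\|_2$.

*Proof.* Let $\beta=\|B\|_2$ and $\rho=3/2$. Split every matrix into blocks along the spectral subspaces of $T$ for the intervals $[\rho^i,\rho^{i+1})$, $i\in\mathbb Z$. The equation becomes

$$T_i^{-1}M_{ij}T_j+N_{ij}=T_iB_{ij}.$$

The block $T_i$ is within $\rho^i/4$ of a multiple of the identity. Therefore

$$\|T_i^{-1}M_{ii}T_i-M_{ii}\|_2=\|T_i^{-1}(M_{ii}T_i-T_iM_{ii})\|_2\le\tfrac12\|M_{ii}\|_2\le\tfrac12\|M_{ii}+N_{ii}\|_2 .$$

The equation for $j=i$ now gives $\|M_{ii}+N_{ii}\|_2\le2\rho^{i+1}\beta=3\rho^i\beta$. Since $M$ and $N$ are positive semidefinite, $\|M_{ij}\|_2$ and $\|N_{ij}\|_2$ are both at most $3\rho^{(i+j)/2}\beta$.

For $j\le i$, this gives $\|T_i^{-1}M_{ij}\|_2\le3\rho^{-|i-j|/2}\beta$. For $j>i$, the equation gives

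$$\|T_i^{-1}M_{ij}\|_2=\|(T_iB_{ij}-N_{ij})T_j^{-1}\|_2\le5\rho^{-|i-j|/2}\beta .$$

Summing over block diagonals, $\|T^{-1}M\|_2\le5\beta\sum_{m\in\mathbb Z}\rho^{-|m|/2}\le50\beta$. ∎

**Lemma 3.4 (Stability).** If $\phi:\mathbb R^{n\times r}\to\mathbb R$ is $\ell$-Lipschitz, then $A\mapsto\ln\mathbb E\exp\phi(\mathsf{NYS}(A))$ is $(153\ell+101r/w)$-Lipschitz.

*Proof.* Mollification approximates $\phi$ uniformly and keeps its Lipschitz constant, so we may assume that $\phi$ is smooth.

*The effect of $D$.* For any $X\in\mathbb R^{n\times r}$, let $F(X)=\mathbb E_D\,e^{\phi(XD)}$ and $\Gamma=\nabla\ln F(X)$. We claim that

$$\|\Gamma\|_2\le3\ell,\qquad X^{\mathsf T}\Gamma\text{ is symmetric},\qquad X^{\mathsf T}\Gamma\succeq-r\mathbb I.\tag{3}$$

The first claim holds because $\Gamma$ is an average of the matrices $\nabla\phi(XD)D^{\mathsf T}$. The second follows by differentiating $F(XO)=F(X)$ over orthogonal $O$.

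For the third, take a unit vector $x$ and put $R=\mathbb I-sxx^{\mathsf T}$ with $0<s<1$. Multiplication by $R^{-1}$ decreases neither the Frobenius nor the spectral norm. So the density $p$ of $D$ satisfies $p(R^{-1}D)\le p(D)$, and

$$F(XR)=(1-s)^{-r}\int e^{\phi(XD)}p(R^{-1}D)\,dD\le(1-s)^{-r}F(X).$$

Taking logarithms and differentiating at $s=0$ gives $x^{\mathsf T}X^{\mathsf T}\Gamma x\ge-r$.

*Computing the gradient.* For $H\in\mathbb R^{n\times(d+n)}$ of full row rank, put

$$W=H^{\mathsf T}\Omega,\qquad Q=W(W^{\mathsf T}W)^{-1/2},\qquad X=HQ,\qquad\Phi(H)=\mathbb E_\Omega F(X).$$

At $H=\hat A$, this $X$ is the matrix in Figure 1. It suffices to bound $\|\nabla\ln\Phi(H)\|_2$ whenever $HH^{\mathsf T}\succeq w^2\mathbb I$.

A variation $\dot W$ changes $Q$ by $(\mathbb I-QQ^{\mathsf T})\dot W(W^{\mathsf T}W)^{-1/2}+QK$ for some antisymmetric $K$. The last term does not affect $\ln F$, because $X^{\mathsf T}\Gamma$ is symmetric. Hence a variation $(\dot H,\dot W)$ changes $\ln F(X)$ by

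$$\langle\Gamma Q^{\mathsf T},\dot H\rangle+\langle J,\dot W\rangle,\qquad\text{where } J=(\mathbb I-QQ^{\mathsf T})H^{\mathsf T}\Gamma(W^{\mathsf T}W)^{-1/2}.\tag{4}$$

We have $\|X\|_2\le\|H\|_2$ and $\|\Omega(W^{\mathsf T}W)^{-1/2}\|_2\le1/\sigma_n(H)$. Thus $F(X)$ and $J\Omega^{\mathsf T}$ are bounded, uniformly in $\Omega$ and locally uniformly in $H$. This justifies the differentiations under the expectation that follow.

Let $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[\,\cdot\;F(X)]/\Phi(H)$, and define $\Lambda_1=\tilde{\mathbb E}[\Gamma Q^{\mathsf T}]$ and $\Lambda_2=\tilde{\mathbb E}[J\Omega^{\mathsf T}]$. Taking $\dot W=\dot H^{\mathsf T}\Omega$ in (4) gives

$$\nabla\ln\Phi=\Lambda_1+\Lambda_2^{\mathsf T},\qquad\|\Lambda_1\|_2\le3\ell.\tag{5}$$

*Integration by parts.* Fix $H$ and replace $\Omega$ by $(\mathbb I+sE)\Omega$ for an arbitrary $n\times n$ matrix $E$. By (4), the derivative of $\ln\mathbb EF(X)$ at $s=0$ is $\langle H\Lambda_2,E\rangle$. Differentiating the Gaussian density instead gives $\langle\tilde{\mathbb E}[\Omega\Omega^{\mathsf T}]-r\mathbb I,E\rangle$. Therefore

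$$M:=\tilde{\mathbb E}[\Omega\Omega^{\mathsf T}]=r\mathbb I+H\Lambda_2.\tag{6}$$

*Using positivity.* Since $\Phi(HO)=\Phi(H)$ for orthogonal $O$, we may evaluate the gradient at $H=(T\ \ 0)$ with $T\succeq w\mathbb I$. The last $d$ rows of $W$, $Q$ and $J$ then vanish, and we drop them. Now $X=TQ$ and $(W^{\mathsf T}W)^{-1/2}\Omega^{\mathsf T}T=Q^{\mathsf T}$, so

$$J\Omega^{\mathsf T}T=T\Gamma Q^{\mathsf T}-Q(X^{\mathsf T}\Gamma)Q^{\mathsf T}.$$

Let $N=r\mathbb I+\tilde{\mathbb E}[Q(X^{\mathsf T}\Gamma)Q^{\mathsf T}]$. It is positive semidefinite by (3), and $M$ is by definition. Averaging the last display and using (6), we get

$$T^{-1}MT+N=T\,(\Lambda_1+2rT^{-1}).$$

Lemma 3.3 gives $\|T^{-1}M\|_2\le50(3\ell+2r/w)$. Finally $\Lambda_2=T^{-1}M-rT^{-1}$, so (5) gives the stated bound. ∎

*Proof of Theorem 3.1(ii).* Fix an event $\mathcal S$. Let $\beta=\delta_0/(e^{\varepsilon_0}-1)$ and $f(X)=\Pr[\mathfrak M(X)\in\mathcal S]+\beta$. Privacy of $\mathfrak M$ says that $f(X)\le e^{\varepsilon_0}f(X')$ whenever $\|X-X'\|_*\le1$. So either $f\equiv0$, which is trivial, or $f>0$ everywhere.

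Subdividing a segment gives $\ln f(X)\le\ln f(X')+\varepsilon_0(\|X-X'\|_*+1)$ for all $X,X'$. Hence

$$\phi(X)=\inf_{X'}\{\ln f(X')+\varepsilon_0\|X-X'\|_*\}$$

is $\varepsilon_0$-Lipschitz and lies between $\ln f-\varepsilon_0$ and $\ln f$. For $\|A-A'\|_*\le1$, Lemma 3.4 gives

$$\mathbb Ef(\mathsf{NYS}(A))\le e^{255\varepsilon_0}\,\mathbb Ef(\mathsf{NYS}(A')).$$

This is the privacy inequality with additive term $\beta(e^{255\varepsilon_0}-1)\le510\delta_0$. ∎

**Differences between $\mathsf{NYS}$ and [U14].** The matrix $XX^{\mathsf T}$ is the Nyström approximation of $\Sigma$ (see [TYUC17]). It is also what the projection step of [U14] produces when given $\Omega$ and $\Sigma\Omega$. We make three changes: we sketch the Gram matrix, we multiply by $D$, and we pass the result to a private mechanism instead of publishing it.

## 4 Low Rank Approximation

> **Figure 2: The mechanisms.** Form $Y$ as below, and output the projector onto its top $k$ left singular vectors.
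>
> *One round.* If $L=n<d$, let $Y=\mathsf{LIN}(A)$ with $w=10n/\varepsilon$. Otherwise let $Y=A\Omega/\sqrt r+sZ(\varepsilon,\delta/2)$, where $s=2(1+\sqrt{\min\{L,d\}/r})$ and $\Omega$ is $d\times r$ Gaussian. If $d\le L$, condition $\Omega$ on $\|\Omega\|_2\le s\sqrt r$.
>
> *Two rounds.* If $L\le r$, use the one-round mechanism. Otherwise let $Y=\mathsf{NYS}(A)+Z(\varepsilon/255,\delta/510)$ with $w=255r/\varepsilon$.

The additive-noise branch of the one-round mechanism is essentially the range finder of [HR12].

**Theorem 4.1.** Let $0<\alpha\le1$ and $Ck/\alpha^2\le r\le n$. Both mechanisms are $(\varepsilon,\delta)$-private.

(i) The one-round mechanism solves $(\alpha,O(\tau_1))$-LRA.

(ii) The two-round mechanism solves $(\alpha,O(\tau_0))$-LRA.

If the columns of $A$ are streamed, each mechanism uses one pass, stores $O(nr)$ numbers and performs $O(r\cdot\mathrm{nnz}(A)+nr^2)$ operations.

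*Proof.* **Resources.** For $\mathsf{NYS}$, store $\Omega$ and accumulate $\Sigma\Omega=w^2\Omega+\sum_jA_{:j}(A_{:j}^{\mathsf T}\Omega)$, as in the non-private algorithm of [CW09]. For one round, draw each row of $\Omega$ when its column arrives. If $d\le L$, store all of $\Omega$ instead.

**Privacy.** Theorem 3.1 and Lemma 3.2 cover the branches that use $\mathsf{LIN}$ and $\mathsf{NYS}$. In the remaining branch, a change of $A$ by $uv^{\mathsf T}$ with $|u|\le|v|=1$ changes $A\Omega/\sqrt r$ by at most $|\Omega^{\mathsf T}v|/\sqrt r$ in nuclear norm. If $d\le L$, this is always at most $s$. Otherwise $L=\ln(1/\delta)$, and by Lemma 2.1(a) it exceeds $s$ with probability at most $e^{-2L}\le\delta/2$.

**Utility for one round.** In the additive-noise branch, apply Lemma 2.3 with $B=\mathbb I/\sqrt r$ and $N=sZ$. Here and below, each event on which we condition has probability at least $0.99$. The failure probabilities then sum to less than $1/4$.

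For $\mathsf{LIN}$, Lemma 2.1(a) places the singular values of $G$ in $[\sqrt n/2,7\sqrt n/2]$ with probability at least $0.99$. So $B=S^{-1/2}/\|S^{-1/2}\|_F$ meets the hypotheses of Lemma 2.3. Up to a scalar, $Y=A\Omega_1B+w\Omega_2B$, where $\Omega_1,\Omega_2$ are the two blocks of $\Omega$. The second term has norm $O(w\sqrt{n/r})$, which gives additive error $O(w\sqrt{nk/r})=O(\tau_1)$.

**Utility for two rounds.** If $L\le r$, then $\tau_1\le\sqrt2\,\tau_0$. So assume $L>r$. Let $A_0=(A\ \ 0)$, and let $Q$ be as in Lemma 3.4 with $H=\hat A$. Then $Y=A_0QD+N$, where

$$\|N\|_2\le3w+\|Z\|_2=O(\sqrt{nL}/\varepsilon).$$

Put $e=\|A_0(\mathbb I-QQ^{\mathsf T})\|_F$, so that $\|P^\perp A\|_F^2\le\|P^\perp A_0Q\|_F^2+e^2$. Lemma 2.3, applied to $A_0Q$ with the sketch $D$, gives

$$\|P^\perp A\|_F\le(1+\alpha/3)\sqrt{\Delta(A_0Q)^2+e^2}+O(\tau_0).\tag{7}$$

Let $U$ hold the top $k$ left singular vectors of $A$. By Pythagoras, the square root in (7) is at most

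$$\|A_0-UU^{\mathsf T}A_0QQ^{\mathsf T}\|_F\le\Delta(A)+w\sqrt k+\|U^{\mathsf T}\hat A(\mathbb I-QQ^{\mathsf T})\|_F.\tag{8}$$

We bound the last term as in [HMT11]. Let $\hat R=(\mathbb I-UU^{\mathsf T})\hat A$. Since $\Omega^{\mathsf T}\hat A(\mathbb I-QQ^{\mathsf T})=0$,

$$U^{\mathsf T}\hat A(\mathbb I-QQ^{\mathsf T})=-(\Omega^{\mathsf T}U)^\dagger\,\Omega^{\mathsf T}\hat R\,(\mathbb I-QQ^{\mathsf T}).\tag{9}$$

The matrices $\Omega^{\mathsf T}U$ and $\Omega^{\mathsf T}\hat R$ are independent. By Lemma 2.1(b), the expected squared Frobenius norm of (9) is at most $\frac{k}{r-k-1}\|\hat R\|_F^2$. Also $\|\hat R\|_F\le\Delta(A)+w\sqrt n$. So with probability $0.99$, the bound (8) is at most $(1+\alpha/3)\Delta(A)+O(w\sqrt{nk/r})$.

Finally $w\sqrt{nk/r}=O(\sqrt{nkr}/\varepsilon)=O(\tau_0)$, and $(1+\alpha/3)^2\le1+\alpha$. ∎

### 4.1 Tightness of the Bounds and Comparison with Earlier Works

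**Theorem 4.2.** Suppose that an $(\varepsilon,\delta)$-private mechanism solves $(\alpha,\tau)$-LRA for some $\alpha\ge0$.

(i) Then $\tau\ge c\tau_0$.

(ii) If it uses one round of width $r\ge k$, and $L\ge Cr\ln((2+\alpha)r/k)$, then $\tau\ge c\tau_1$.

*Proof.* We may assume $\tau>0$. We may also assume $d\le n$, by fixing the other columns to zero. This does not change $\min\{L,d\}$.

**The hard input.** Draw independently a uniform $U\in\{\pm n^{-1/2}\}^{n\times k}$, a uniform $V\in\mathbb R^{d\times k}$ with orthonormal columns, and a Gaussian $G\in\mathbb R^{n\times d}$. Let

$$A=tUV^{\mathsf T}+\eta G,\qquad t=\frac{10\tau}{\sqrt k},\qquad\eta=\frac{\tau}{(2+\alpha)\sqrt{nd}} .$$

With probability at least $1/2$, the mechanism succeeds and $\|G\|_F\le2\sqrt{nd}$. In that case

$$t\|P^\perp U\|_F\le(2+\alpha)\eta\|G\|_F+\tau\le3\tau,$$

so $\|PU\|_F^2\ge0.9k$. Let $u,v$ be the first columns of $U,V$. By symmetry among the columns, $\mathbb E|Pu|^2\ge3/8$.

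**Accuracy forces detection of a block.** Partition $[n]$ into blocks of size between $L$ and $3L$. For a block $b$, let $x_b$ denote the vector $x$ with its coordinates outside $b$ set to zero. Put $a=u_b/|u_b|$, $z=u-u_b$, $p_b=\sum_{i\in b}P_{ii}$ and $\gamma=1/20$. Say that $P$ *detects* $b$ if

$$a^{\mathsf T}Pz>\gamma|(Pz)_b|\qquad\text{or}\qquad|Pa|>\sqrt{p_b/|b|}+\gamma .$$

We have $|Pu|^2=\sum_bu_b^{\mathsf T}Pu$. An undetected block contributes at most

$$\gamma|u_b|\big(|(Pu)_b|+|u_b|\big)+2p_b/n+2\gamma^2|u_b|^2.$$

By Cauchy–Schwarz, the undetected blocks contribute at most $2\gamma+2k/n+2\gamma^2\le1/8$ in total. The detected blocks contribute at most $(\sum_{b\text{ detected}}|b|/n)^{1/2}$.

Now draw $b$ independently with probability $|b|/n$, and let $\mathcal E$ be the event that $P$ detects it. Jensen's inequality gives $3/8\le1/8+\sqrt{\Pr[\mathcal E]}$, that is,

$$\Pr[\mathcal E]\ge1/16.\tag{10}$$

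**Privacy makes detection rare.** Let $\mu=t|u_b|$, so that $\mu\le\mu_0:=t\sqrt{3L/n}$. Put $A^-=A-\mu av^{\mathsf T}$. Given $b$, the pair $(A^-,z)$ is independent of $a$. By Lemma 2.2, a run on $A^-$ detects $b$ with probability at most $2e^{-\gamma^2L/8}=2e^{-L/3200}$.

Let $c_1=10^{-4}$ and $m=\lfloor c_1L/\varepsilon\rfloor$. Let $A'$ be any random input such that $(A',U,V,G,b)$ is independent of the mechanism's coins. Since $\delta/\varepsilon\le\sqrt\delta\le e^{-L/2}$, inequality (1) shows that a run on $A'$ satisfies

$$\Pr[\mathcal E\text{, and }A'\text{ is within }m\text{ steps of }A^-]\le3e^{c_1L-L/3200}\le e^{-c_1L}.\tag{11}$$

If $\mu_0\le m$, then taking $A'=A$ contradicts (10). So $\mu_0>m$, which proves (i).

**Two experiments.** For (ii), set

$$K=\frac{128}{c_1},\qquad\lambda^2=\frac{Kr}{L},\qquad\theta^2=\frac{k}{(2+\alpha)^2r},\qquad\kappa^2=64\Big(\frac rd+\lambda^2\Big).$$

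If $\kappa>1$, then $\min\{L,d\}=O(r)$ and (ii) follows from (i). So assume $\kappa\le1$. Suppose, for a contradiction, that

$$3\lceil\mu_0\kappa\rceil\le m.\tag{12}$$

The coins determine projectors $\Pi_1$ on $\mathbb R^n$ and $\Pi_2$ on $\mathbb R^d$ onto the spans of the query vectors. Both have rank at most $r$. The output on an input $M$ depends only on the coins and on the orthogonal projection $\Pi(M)=M-\Pi_1^\perp M\Pi_2^\perp$.

Both experiments draw the coins and $U,V,b$ as before. They then draw $G$ and vectors $g\in\mathbb R^n$, $h\in\mathbb R^d$, and run the mechanism on

$$A'=tUV^{\mathsf T}+\eta G-\mu(a-g)(v-h)^{\mathsf T}=A^-+\mu\,(gv^{\mathsf T}+ah^{\mathsf T}-gh^{\mathsf T}).$$

Let $\mathcal F$ be the event that $\mathcal E$ holds and $|g|,|h|\le\kappa$. Let $\xi_1,\xi_2,G_0$ be fresh standard Gaussians.

*Experiment 0* takes $g=\lambda\xi_1/\sqrt n$, $h=\lambda\xi_2/\sqrt d$ and $G=G_0$. The input is independent of the coins. When $|g|,|h|\le\kappa$, it is within $m$ steps of $A^-$ by (12). So (11) gives $\Pr_0[\mathcal F]\le e^{-c_1L}$.

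*Experiment 1* hides the subtracted term from the sketch. It takes

$$g=\Pi_1a+\tfrac{\lambda}{\sqrt n}(\Pi_1^\perp+\theta\Pi_1)\xi_1,\qquad h=\Pi_2v+\tfrac{\lambda}{\sqrt d}(\Pi_2^\perp+\theta\Pi_2)\xi_2,$$

$$G=G_0+\tfrac{\mu}{\eta}\,\Pi\big((a-g)(v-h)^{\mathsf T}\big).$$

Then $\Pi(A')=\Pi(tUV^{\mathsf T}+\eta G_0)$, so (10) holds in this experiment. Since $\mathbb E\,aa^{\mathsf T}=\mathbb I/n$ and $\mathbb E\,vv^{\mathsf T}=\mathbb I/d$,

$$\mathbb E|\Pi_1a|^2\le r/n,\qquad\mathbb E|\Pi_2v|^2\le r/d.\tag{13}$$

Hence $\mathbb E|g|^2$ and $\mathbb E|h|^2$ are at most $\kappa^2/64$. Markov's inequality gives $\Pr_1[\mathcal F]\ge\frac1{16}-\frac2{64}=\frac1{32}$.

Let $\mathrm{KL}$ be the relative entropy of the law of $(\text{coins},U,V,b,g,h,G)$ in Experiment 1 with respect to its law in Experiment 0. Data processing gives

$$\mathrm{KL}\ge\Pr\nolimits_1[\mathcal F]\,\ln\frac1{\Pr_0[\mathcal F]}-\ln2\ge\frac{c_1L}{32}-\ln2.\tag{14}$$

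**Bounding the relative entropy.** We use the chain rule. The relative entropy of $\mathcal N(x,\theta^2)$ with respect to $\mathcal N(0,1)$ is at most $x^2/2+\ln(1/\theta)$. By (13), each of $g$ and $h$ therefore contributes at most $r/(2\lambda^2)+r\ln(1/\theta)$.

For $G$, write $\tilde a=a-g$ and $\tilde v=v-h$. Then

$$\|\Pi(\tilde a\tilde v^{\mathsf T})\|_F^2\le|\tilde a|^2|\Pi_2\tilde v|^2+|\Pi_1\tilde a|^2|\tilde v|^2.$$

Given the coins and $U,V,b$, the vectors $\tilde a$ and $\tilde v$ are independent. Their expected squared norms are at most $1+\lambda^2\le2$. Those of $\Pi_1\tilde a$ and $\Pi_2\tilde v$ are at most $\theta^2\lambda^2r/d$. So $G$ contributes at most

$$\frac{\mu_0^2}{2\eta^2}\cdot\frac{4\theta^2\lambda^2r}{d}=600Kr .$$

In total, $\mathrm{KL}\le L/K+2r\ln(1/\theta)+600Kr$. For large enough $C$, the hypothesis on $L$ makes this at most $2L/K=c_1L/64$. This contradicts (14).

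Thus (12) fails, and $\mu_0\kappa\ge cL/\varepsilon$. Since $\kappa=O(\sqrt{r/\min\{L,d\}})$, we get $\tau\ge c\tau_0\sqrt{\min\{L,d\}/r}$. Together with (i), this proves (ii). ∎

**Comparison with earlier works.** Take $d=n$ and constant $\alpha$.

- *Upadhyay [U14].* When $k\ll\ln(1/\delta)\le n$, every one-round mechanism of width $O(k)$ has error $\Omega(\sqrt n\ln(1/\delta)/\varepsilon)$. The rate $\sqrt{nk\ln(k/\delta)}/\varepsilon$ stated in [U14] is therefore unattainable at that width for rank-one neighbours.
- *Upadhyay [U18].* The sketch widths there grow with $\ln(1/\delta)$. Theorem 4.2 shows that one round of products needs such growth to reach optimal error.
- *d'Orsi, Novikov and McKelvie [DNM26].* Nuclear-norm noise gives error $O(n\sqrt k/\varepsilon)$ at $\delta=0$ by perturbing the whole matrix. Matching it takes width $\Omega(n/\log n)$ in one round, and width $O(k)$ in two.

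## 5 Other Applications of the Sketches

### 5.1 Spectral Norm

The same trade-off governs spectral guarantees of the form considered in [U14].

**Theorem 5.1.** Let $Ck\le r\le n$. With probability at least $3/4$, the mechanisms of Figure 2 satisfy

$$\|P^\perp A\|_2=O\big(\sigma_{k+1}(A)+\Delta(A)/\sqrt r+\tau/\sqrt k\big),$$

where $\tau=\tau_1$ for one round and $\tau=\tau_0$ for two. The last term is optimal for two rounds. It is optimal for one round when $L\ge C'r\ln r$, where $C'$ depends on the constant in front of the first two terms.

*Proof.* In the setting of Lemma 2.3, let $X=X_1+R$ with $\operatorname{rank}X_1\le k$, and put $N'=R\Omega B+N$. The net argument there gives $\|P^\perp X_1\|_2\le2\|P^\perp X_1\Omega B\|_2$. Weyl's inequality gives $\|P^\perp X_1\Omega B\|_2\le2\|N'\|_2$. By Lemma 2.1(b), with probability $0.98$,

$$\|P^\perp X\|_2=O\big(\|R\|_2+\|R\|_F/\sqrt r+\|N\|_2\big).$$

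Taking $X=A$ and $X_1=A_k$ settles one round.

For two rounds, take $X=A_0Q$ and $X_1=UU^{\mathsf T}A_0Q$ in the notation of Theorem 4.1. It remains to add $\|A_0(\mathbb I-QQ^{\mathsf T})\|_2$. By (9) and Lemma 2.1, with probability $0.98$ this is at most

$$\sigma_{k+1}(A)+w+\|(\Omega^{\mathsf T}U)^\dagger\|_2\|\Omega^{\mathsf T}\hat R\|_2=O\big(\sigma_{k+1}(A)+\Delta(A)/\sqrt r+w\sqrt{n/r}\big),$$

and $w\sqrt{n/r}=O(\tau_0/\sqrt k)$.

Conversely, $\|P^\perp A\|_F\le\sqrt k\|P^\perp A\|_2+\Delta(A)$. So a spectral guarantee of this form with additive term $\tau'$ solves $(O(\sqrt k),\sqrt k\,\tau')$-LRA, and Theorem 4.2 applies. ∎

### 5.2 The Unmodified Range Finder

The matrices $\hat A\Omega$ and $\mathsf{LIN}(A)$ have the same column space. By Theorem 3.1(i) and post-processing, the projector onto the range of $(A\ \ w\mathbb I)\Omega$ is $(\varepsilon,0)$-private when $w\ge10n/\varepsilon$. Thus the range-finding step of [U14] is already purely private once its padding is large enough.

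## References

[BBDS12] J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS 2012.

[BFGM25] J. Blocki, H. Fichtenberger, E. Grigorescu, T. Mukherjee. Differential privacy and sublinear time are incompatible sometimes. ITCS 2025.

[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[BS19] M. Bun, T. Steinke. Average-case averages: private algorithms for smooth sensitivity and mean estimation. NeurIPS 2019.

[CEMMP15] M. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. STOC 2015.

[CW09] K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. STOC 2009.

[D67] J. Dickey. Matricvariate generalizations of the multivariate $t$ distribution and the inverted multivariate $t$ distribution. Ann. Math. Statist., 1967.

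[DD25] S. Das, A. Dasgupta. Private sparse sketches for linear regression. arXiv:2511.07365.

[DNM26] T. d'Orsi, G. Novikov, W. McKelvie. Settling pure differentially private covariance estimation. arXiv:2612.11336.

[DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[DSWZ23] I. Dinur, U. Stemmer, D. Woodruff, S. Zhou. On differential privacy and adaptive data analysis with bounded space. EUROCRYPT 2023.

[HDSS26] Y. Hu, J. Düngler, B. Schölkopf, A. Sanyal. LoRA and privacy: when random projections help (and when they don't). arXiv:2601.21719.

[HMT11] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

[HR12] M. Hardt, A. Roth. Beating randomized response on incoherent matrices. STOC 2012.

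[HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[KT13] M. Kapralov, K. Talwar. On differentially private low rank approximation. SODA 2013.

[L+25] O. Lev, V. Srinivasan, M. Shenfeld, K. Ligett, A. Sekhari, A. Wilson. The Gaussian mixing mechanism. arXiv:2505.24603.

[S19] O. Sheffet. Old techniques in differentially private linear regression. ALT 2019.

[SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.

[TYUC17] J. Tropp, A. Yurtsever, M. Udell, V. Cevher. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. NeurIPS 2017.

[U14] J. Upadhyay. Differentially private linear algebra in the streaming model. arXiv:1409.5414.

[U18] J. Upadhyay. The price of privacy for low-rank factorization. NeurIPS 2018; arXiv:1604.01429.
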